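# The Complexity of Optimal Pairwise Fairness in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to attain the best accuracy-vs-fairness trade-off under the pairwise fairness notions for ordinal regression. These notions are not convex, and the known route to a global optimum is exponential in the number of protected groups. We give a reduction to cost-sensitive classification that works for every model class. For pairwise demographic parity with a fixed number $k\ge3$ of labels, $m$ groups and target violation $\tau$, it reaches the optimum up to $\varepsilon$ in cost and violation with
$$\exp\big(O((\tau/\varepsilon)^{(k-2)/2})\big)\cdot\mathrm{poly}(1/\varepsilon)\cdot\log m$$
oracle calls. We prove that the exponential factor is necessary. For pairwise equal opportunity the optimal exponent is $(k^2-2)/2$. The perfectly fair end of the trade-off curve is therefore the easy one: for unrestricted predictors under pairwise demographic parity it can be approximated in fully polynomial time, whereas the same task is NP-hard for every fixed rational $\tau\in(0,1)$.

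## 1 INTRODUCTION

For the standard notions of group fairness, it is well understood how to find the most accurate fair classifier. Demographic parity and equalized odds are linear constraints on a randomized classifier. They can be enforced by linear programming (Hardt et al., 2016) or by repeated calls to an ordinary learning algorithm (Agarwal et al., 2018).

Many predictions about people are grades on an ordered scale, such as a rating of loan applicants as low, medium or high. For this setting Kleindessner et al. (2022) proposed *pairwise* demographic parity (DP) and *pairwise* equal opportunity (EO). Both compare how often members of one group are graded above members of another. Their method learns a scoring function and then thresholds. Its second step is solved either exactly, in time exponential in the number of groups, or by local search. They ask how to train optimally, and what the best trade-off is, both in principle and for a given model class.

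The obstacle is non-convexity. Suppose one predictor always rates group $a$ as medium and rates group $b$ as low or high with equal probability. A second predictor rates everybody as high. Both satisfy pairwise DP, but choosing between them by a fair coin for each applicant gives violation $1/8$. The same effect appears in the appendix of Kleindessner et al., where mixing with a constant predictor sometimes increases the violation.

We answer the algorithmic side of their question with the following **contributions**:

- We reduce globally optimal training, for any model class and any number of groups, to cost-sensitive classification (Sec. 3.1).
- We prove a matching unconditional lower bound. Both bounds hold for a general family of pairwise notions, with an exponent determined by a single dimension parameter (Sec. 3.2).
- We find the exponent for pairwise EO with arbitrary label distributions, which lies outside that family (Sec. 3.3).
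- We show that for pairwise DP the same exponent governs the trade-off without any model restriction, under the Exponential Time Hypothesis (Sec. 3.4).
- We settle the opposite regime of two groups and many labels (Sec. 3.5).

## 2 SETUP & FAIRNESS NOTIONS

Let $\mathbb P$ be a finitely supported distribution of triples $(x,y,a)$, for example an empirical distribution. Here $x$ is the input, $y\in[k]$ is the label, and $a$ is one of $m\ge2$ groups. We write $|\mathbb P|$ for its encoding length. A predictor $f$ sees only $x$. It may be randomized, with fresh randomness for each prediction. Its cost is $\mathrm{Cost}(f)=\mathbb E\,C_{y,f(x)}$ for a matrix $C\in[0,1]^{k\times k}$.

### 2.1 Pairwise Notions and Their Dimension

For two independent samples from $\mathbb P$, the violation of **pairwise DP** is
$$\max_{a,b}\ \mathbb P[f(x_1)>f(x_2)\mid a_1=a,a_2=b]-\mathbb P[f(x_1)>f(x_2)\mid a_1=b,a_2=a].$$
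The violation of **pairwise EO** is the same expression with both probabilities also conditioned on $y_1>y_2$.

We work with a more general definition. Fix a partition $Y_1,\dots,Y_r$ of the labels such that every part has positive probability in every group. The *profile* of group $a$ is
$$q_a(f)=\big(\mathbb P[f(x)=i\mid a,\ y\in Y_j]\big)_{j,i}\in Q=\Delta_k^r,$$
where $\Delta_k$ is the probability simplex. A *pairwise notion* is a function $\varphi:Q\times Q\to[-1,1]$ that is affine in each argument and satisfies $\varphi(u,v)=-\varphi(v,u)$. Its violation is
$$\mathrm{viol}(f)=\max_{a,b}\varphi(q_a(f),q_b(f)).$$
Its *dimension* $d$ is the dimension of the convex set of functions $\{\varphi(u,\cdot):u\in Q\}$.

Pairwise DP is the case $r=1$ and $\varphi(u,v)=\sum_{i,j}u_iv_j\,\mathrm{sgn}(i-j)$. Pairwise EO is a case with $r=k$, provided that $k=2$ or all groups share one label distribution. The xAUC gap of Kallus and Zhou (2019) for $k$-valued scores is a case with $r=2$.

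**Lemma 1 (Dimensions).** *A notion has $d\le1$ if and only if $\varphi(u,v)=g(u)-g(v)$ for an affine $g$. Pairwise DP has $d=k-1$. In the two cases above, pairwise EO has $d=k(k-1)$.*

### 2.2 The Trade-off Curve

A model class $H$ is a set of deterministic predictors, such as the threshold models with a linear scoring function. We access it through a *cost-sensitive oracle*: given numbers $c(x,i)$, the oracle returns some $h\in H$ minimizing $\sum_xc(x,h(x))$. Let $\mathrm{conv}(H)$ be the set of randomized mixtures of members of $H$. The trade-off curve is
$$R_H(\tau)=\min\{\mathrm{Cost}(f):f\in\mathrm{conv}(H),\ \mathrm{viol}(f)\le\tau\}.$$
A *$(\tau,\varepsilon)$-solution* is an $f\in\mathrm{conv}(H)$ with $\mathrm{viol}(f)\le\tau+\varepsilon$ and $\mathrm{Cost}(f)\le R_H(\tau)+\varepsilon$. An algorithm must return one whenever $R_H(\tau)$ is finite.

Throughout, $\tau\in[0,1]$ and $\varepsilon\in(0,1/2]$. Except in Theorem 5, the notion is fixed, and constants and degrees of polynomials may depend on it. For running times we assume rational data.

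## 3 LEARNING AN OPTIMAL FAIR MODEL

All proofs are in Appendix A.

### 3.1 A Reduction to Cost-Sensitive Classification

If $\mathrm{viol}(f)\le\tau$, then $\varphi\le\tau$ on $U\times U$, where $U$ is the convex hull of the profiles of $f$. Every predictor whose profiles lie in $U$ is then also fair, and lying in $U$ is a convex constraint. So it suffices to guess one convex set, whatever the number of groups. The location of $U$ must be guessed to precision $\varepsilon$, but its shape only to relative precision $\varepsilon/\tau$. The next lemma separates the two. Let $B=[-1,1]^d$.

**Lemma 2 (Guessing a convex set).** *Let $d\ge2$, $\delta\in(0,1]$ and $1/\eta\in\mathbb N$. There is a family $\mathcal K$ of at most $(3/\eta)^{d(d+1)}\exp(O(\delta^{-(d-1)/2}))$ polytopes in $B$ such that every non-empty compact convex $U\subseteq B$ has a $K\in\mathcal K$ with*
$$U\subseteq K\subseteq U+\delta(U-U)+3\eta B.$$

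Our algorithm solves a linearly constrained learning problem for each $K\in\mathcal K$.

**Theorem 1 (Reduction).** *Let $\varphi$ have dimension $d\ge2$, and put $\gamma=(d-1)/2$. With*
$$\exp\big(O((\tau/\varepsilon)^{\gamma})\big)\cdot\mathrm{poly}(1/\varepsilon)\cdot\log m$$
*oracle calls one can compute a list of predictors in $\mathrm{conv}(H)$ with the following property. For every $f\in\mathrm{conv}(H)$ with $\mathrm{viol}(f)\le\tau$, the list contains an $\hat f$ with*
$$\mathrm{Cost}(\hat f)\le\mathrm{Cost}(f)+\varepsilon,\qquad\mathrm{viol}(\hat f)\le\mathrm{viol}(f)+\varepsilon.$$
*The remaining running time is $\exp\big(O((\tau/\varepsilon)^\gamma\log(2+\tau/\varepsilon))\big)\cdot\mathrm{poly}(1/\varepsilon,|\mathbb P|)$.*

The cheapest member of the list with violation at most $\tau+\varepsilon$ is a $(\tau,\varepsilon)$-solution. The reduction is fully polynomial when $\tau=O(\varepsilon)$, and in particular when $\tau=0$.

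The theorem also covers the penalized objective of Kleindessner et al.,
$$\mathrm{Cost}(f)+\lambda\cdot\mathrm{viol}(f).\tag{1}$$
If $H$ contains a constant predictor, a minimizer of (1) has violation at most $\tau=\min(1,1/\lambda)$. Applying Theorem 1 with accuracy $\varepsilon/(1+\lambda)$ minimizes (1) up to $\varepsilon$ with $\exp(O(\varepsilon^{-\gamma}))\,\mathrm{poly}(1+\lambda)\log m$ calls. For threshold models, the result competes with the best *joint* choice of scoring function and thresholds.

### 3.2 Can the Reduction Be Improved?

Enumerating convex sets looks wasteful, but no algorithm can avoid the exponential factor.

**Theorem 2 (Matching lower bound).** *Let $\varphi$ have dimension $d\ge2$, and put $\gamma=(d-1)/2$. There are $c,\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$ and $\varepsilon\le c\tau$. Every algorithm that returns a $(\tau,\varepsilon)$-solution with probability at least $1/2$ needs*
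$$\exp\big(\Omega((\tau/\varepsilon)^\gamma)\big)$$
*oracle calls in the worst case, even for $m=O((\tau/\varepsilon)^\gamma)$. The same holds for every fixed $\tau\in(0,\max\varphi)$, with constants depending on $\tau$.*

For $d\le1$ the constraints are linear. Lemma 1 and Theorem 2 therefore give a dichotomy: a pairwise notion can be optimized with $\mathrm{poly}(m,1/\varepsilon)$ calls at all levels $\tau$ if and only if it compares a single affine statistic across groups.

### 3.3 Pairwise Equal Opportunity

For $k=2$, Theorems 1 and 2 apply to pairwise EO and give the exponent $1/2$. For $k\ge3$, the comparison of two groups depends non-linearly on their label distributions. This raises the exponent above the value $(k^2-k-1)/2$ that holds for a common label distribution.

**Theorem 3 (Pairwise EO).** *Let $k\ge3$, and consider instances with $\mathbb P[y=j\mid a]\ge\beta>0$ for all $j$ and $a$. Constants may depend on $\beta$, and in parts 2 and 3 also on $\tau$.*

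1. *Theorem 1 holds with $\gamma=(k^3-2)/2$. In particular, the case $\tau=O(\varepsilon)$ is fully polynomial.*
2. *For every fixed $\tau>0$, a $(\tau,\varepsilon)$-solution can be found with $\exp(O(\varepsilon^{-(k^2-2)/2}))\log m$ calls.*
3. *For every $\tau$ in an open dense subset of $(0,1)$, there is a $\beta>0$ for which $\exp(\Omega(\varepsilon^{-(k^2-2)/2}))$ calls are necessary as $\varepsilon\to0$.*

### 3.4 The Trade-off in Principle

Now let $H$ contain all functions. The oracle is trivial, so Theorem 1 is an ordinary algorithm, and it is fully polynomial at $\tau=0$. At positive $\tau$ it is hard even to tell whether fairness costs anything. Let $\mathrm{Cost}^*$ be the smallest cost without a fairness constraint.

**Theorem 4 (Hardness without a model class).** *Consider pairwise DP and the absolute cost $C_{i,j}=|i-j|/(k-1)$. Fix $k\ge3$ and a rational $\tau\in(0,1)$. Given $\mathbb P$, and $1/\varepsilon$ in unary, it is NP-hard to distinguish between the following cases:*

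1. *Some deterministic predictor has cost $\mathrm{Cost}^*$ and violation at most $\tau$.*
2. *Every randomized predictor with violation at most $\tau+\varepsilon$ has cost above $\mathrm{Cost}^*+\varepsilon$.*

*Under the Exponential Time Hypothesis (ETH), this cannot be done in time $\exp(O(\varepsilon^{-\gamma'}))\,\mathrm{poly}(|\mathbb P|)$ for any $\gamma'<(k-2)/2$. Both bounds apply to computing a $(\tau,\varepsilon)$-solution. They also apply to minimizing (1) up to $\varepsilon$, for every sufficiently small fixed $\lambda>0$.*

### 3.5 Many Labels

With few groups, pairwise DP can be optimized on arbitrarily fine scales.

**Theorem 5 (Few groups, many labels).** *For pairwise DP, a $(\tau,\varepsilon)$-solution can be found with $(2+k\varepsilon)^{O(m/\varepsilon)}$ oracle calls. For $m=2$, $\tau\in[0,1/4]$, sufficiently small $\varepsilon$ and $k\ge1/\varepsilon$, it takes $(2+k\varepsilon)^{\Omega(1/\varepsilon)}$ calls. All constants are absolute.*

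The lower bound includes $\tau=0$, so fixing $k$ in Theorem 1 is necessary.

### 3.6 Limitations

- Like other reductions, ours assumes an exact oracle. For linear threshold models the oracle's problem is itself hard in the worst case.
- Solutions may exceed the target violation by $\varepsilon$, also at $\tau=0$. For pairwise DP and $\tau>0$, post-processing removes this slack. Replacing a prediction $i$ by $k+1-i$ with probability $(1-t)/2$ multiplies the violation by exactly $t$. Taking $t=\tau/(\tau+\varepsilon)$ costs at most $\varepsilon/(2\tau)$.
- Our predictors are randomized. Suppose every input has probability at most $\nu$ given $a$ and $y\in Y_j$. By Hoeffding's inequality, fixing one draw per input then changes cost and violation by $O(\sqrt{\nu\log m})$ with probability at least $0.99$ (cf. Cotter et al., 2019).
- Our guarantees refer to the given $\mathbb P$. They pass from a sample to the population when costs and profiles converge uniformly over $H$, since both are linear in the mixture.

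## 4 RELATED WORK

**Pairwise Fairness.** The notions of Kleindessner et al. (2022) build on those of Beutel et al. (2019), Kallus and Zhou (2019) and Narasimhan et al. (2020). Vogel et al. (2021) give generalization bounds and gradient methods for such constraints in bipartite ranking. Narasimhan et al. learn a distribution over functions and average the constraints over it, so that one draw serves both members of a pair. That average is linear in the distribution, and it can vanish even if every function drawn is very unfair. None of these works guarantees a global optimum for the problem studied here.

**Optimal Fair Classification.** Agarwal et al. (2018) handle linear constraints for any number of groups, and we use their approach as a subroutine. Xian et al. (2023) and Zhang et al. (2026) obtain optimal multiclass trade-offs for standard notions.

Two works on non-convex constraints are closest to ours. Alabi et al. (2018) optimize any Lipschitz function of group statistics by gridding all of them. For pairwise DP this takes $(mk/\varepsilon)^{O(mk)}$ calls, which is the best previous guarantee we know of. Celis et al. (2019) treat ratio constraints by guessing an interval that contains a scalar statistic of every group. Our convex set plays the role of their interval.

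**Geometric Tools.** Lemma 2 combines the entropy bound of Bronshtein (1976) with the classical maximum-volume simplex, as used for barycentric spanners by Awerbuch and Kleinberg (2008). Our lower bounds borrow the packing of small caps from Dudley (1974), and an argument about midpoints in the spirit of Lubin et al. (2022).

## 5 DISCUSSION & FUTURE WORK

Under pairwise DP, the profiles of a perfectly fair predictor span a subspace on which $\varphi$ vanishes, and a subspace has few parameters. A positive tolerance replaces the subspace by a convex body whose boundary can be modified independently in many places. This explains why relaxing the constraint makes the problem harder.

Two questions remain. The first is the best degree of the polynomial at $\tau=0$, for which our proof gives $O(d^2)$. The second concerns unrestricted predictors that observe the group. The proof of Theorem 4 relies on inputs shared between groups, so the exponent may be smaller in that setting.

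## APPENDIX

## A PROOFS

**Reduced coordinates.** Choose affine coordinates $z(u)\in B$ for the functions $\varphi(u,\cdot)$. Then $Z=z(Q)$ is convex with non-empty interior in $\mathbb R^d$. By antisymmetry, $\varphi(u,v)$ depends only on $z(u)$ and $z(v)$. We also write $\varphi$ for the resulting bi-affine antisymmetric function on $\mathbb R^d\times\mathbb R^d$. Distinct points $z\in\mathbb R^d$ give distinct functions $\varphi(z,\cdot)$. We put $z_a(f)=z(q_a(f))$ and denote unit vectors by $e_i$.

### A.1 Proof of Lemma 1

A bi-affine antisymmetric function on $\mathbb R\times\mathbb R$ is a multiple of $z-z'$. Conversely, the functions $g(u)-g(\cdot)$ differ only by constants. This proves the first claim. For the other two, we show that $u\mapsto\varphi(u,\cdot)$ is injective.

*Pairwise DP.* Suppose $\sum_i\xi_i=0$ and $c(j):=\sum_i\xi_i\,\mathrm{sgn}(i-j)=0$ for all $j$. Since $c(1)=-\xi_1$ and $c(j)-c(j+1)=\xi_j+\xi_{j+1}$, we get $\xi=0$.

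*Pairwise EO.* Let $\pi$ be the common label distribution. For $k=2$ it cancels from the definition, so we may take it to be uniform. Suppose $\varphi(u,\cdot)=\varphi(u',\cdot)$, and put $X_{y,i}=\pi_y(u-u')_{y,i}$. The rows of $X$ sum to zero. Varying the second argument shows that
$$\sum_{y'>y,\,i'>i}X_{y',i'}-\sum_{y'<y,\,i'<i}X_{y',i'}$$
does not depend on $i$. Taking differences in $i$ gives
$$\sum_{y'>y}X_{y',i+1}+\sum_{y'<y}X_{y',i}=0\qquad(y\in[k],\ i<k).$$
Differences in $y$ now give $X_{y+1,i+1}=X_{y,i}$. A Toeplitz matrix with equal row sums is circulant, so the columns of $X$ also sum to zero. The last display with $y=1$ then gives $X_{1,i+1}=0$ for all $i<k$. Hence the first row vanishes, and $X=0$. $\square$

### A.2 Proof of Lemma 2

We use two results on compact convex subsets of $B$ in Hausdorff distance. They have a $\delta$-net of size $\exp(O(\delta^{-(d-1)/2}))$ (Bronshtein, 1976). Each of them is within $\delta$ of a polytope with $O(\delta^{-(d-1)/2})$ vertices (Bronshtein and Ivanov, 1975).

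List all such polytopes with vertices on a grid of mesh $\Theta(\delta)$, and greedily keep a maximal $\Theta(\delta)$-separated subfamily. This computes a net of the stated size in time $\exp(O(\delta^{-(d-1)/2}\log(2/\delta)))$. Take a $(\delta/2)$-net for the $\ell_1$ norm and enlarge each member by $(\delta/2)B_1$, where $B_1$ is the $\ell_1$ unit ball. We obtain a family $\mathcal P$ such that every compact convex $W\subseteq B$ has a $P\in\mathcal P$ with $W\subseteq P\subseteq W+\delta B_1$.

Let $\mathcal K$ consist of the non-empty sets $A^{-1}(P)\cap B$. Here $P\in\mathcal P$, and $A$ is an affine bijection sending some $d+1$ points of $\eta\mathbb Z^d\cap B$ to $0,e_1,\dots,e_d$. The size bound is immediate.

Given $U$, let $U'$ be the convex hull of the grid cubes in $B$ that meet $U$. Then $U\subseteq U'\subseteq U+\eta B$, and $U'$ is full-dimensional. Take a simplex of maximum volume spanned by grid points of $U'$, and let $A$ be its map. By maximality and Cramer's rule, $AU'\subseteq B$. Also $B_1\subseteq AU'-AU'$, because $AU'$ contains $0,e_1,\dots,e_d$. Choosing $P$ for $W=AU'$ gives
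$$U'\subseteq A^{-1}(P)\subseteq U'+\delta(U'-U')\subseteq U+\delta(U-U)+3\eta B.\qquad\square$$

### A.3 Proof of Theorem 1

We call a function of $f$ affine if it is affine in the probabilities with which $f$ assigns each label to each input.

**Lemma 3 (Linear constraints; Freund and Schapire, 1999; Agarwal et al., 2018).** *Let $g_1,\dots,g_p$ be affine and bounded by a constant. With $O(\eta^{-2}\log(2p))$ oracle calls one finds $\hat f\in\mathrm{conv}(H)$ such that*
$$\max_jg_j(\hat f)\le\min_{f\in\mathrm{conv}(H)}\max_jg_j(f)+\eta.$$

*Proof.* Run multiplicative weights on $[p]$. In round $t$, let $h_t$ minimize $\sum_jw_{t,j}g_j$ over $H$ for the current distribution $w_t$. This minimum is at most the min-max value. By the regret bound, the uniform mixture of the $h_t$ exceeds that value by at most $\eta$ in every coordinate. $\square$

**Algorithm.** Let $\delta=\min(1,\varepsilon/(16\tau))$, with $\delta=1$ if $\tau=0$. Let $\eta=\Theta(\varepsilon)$ be sufficiently small, with $1/\eta\in\mathbb N$. For every $K\in\mathcal K$ and $c\in\{0,\eta,\dots,1\}$, apply Lemma 3 to $\mathrm{Cost}(f)-c$ and the functions
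$$\langle w,z_a(f)\rangle-\max_{z\in K}\langle w,z\rangle\qquad(a\text{ a group},\ w\in\eta\mathbb Z^d\cap B).$$
Add the output to the list. The bounds on calls and time follow from Lemma 3 and Appendix A.2.

**Analysis.** Let $\sigma=\mathrm{viol}(f)\le\tau$ and $U=\mathrm{conv}\{z_a(f)\}$. Take $K$ from Lemma 2, and round $\mathrm{Cost}(f)$ up to obtain $c$. All the functions above are non-positive at $f$, so they are at most $\eta$ at the output $\hat f$. In particular, $\mathrm{Cost}(\hat f)\le\mathrm{Cost}(f)+2\eta$.

The $\ell_1$ distance from a point $z'$ to $K$ equals $\max_{w\in B}(\langle w,z'\rangle-\max_{z\in K}\langle w,z\rangle)$. For $z'\in B$, rounding $w$ to the grid changes this expression by at most $2d\eta$. Hence
$$z_a(\hat f)\in U+\delta(U-U)+(2d+4)\eta B\quad\text{for all }a.$$
The bi-affine function $\psi=\varphi-\sigma$ takes values in $[-2\tau,0]$ on $U\times U$. For $u_i,v_j\in U$ and $(\alpha_0,\alpha_1,\alpha_2)=(1,\delta,-\delta)$ we have
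$$\psi\Big(\sum_i\alpha_iu_i,\sum_j\alpha_jv_j\Big)=\sum_{i,j}\alpha_i\alpha_j\,\psi(u_i,v_j)\le2\delta(1+\delta)\cdot2\tau\le\varepsilon/2.$$
Since $\psi$ is Lipschitz on bounded sets, $\psi(z_a(\hat f),z_b(\hat f))\le\varepsilon/2+O(\eta)\le\varepsilon$ for all $a,b$. $\square$

### A.4 Proof of Theorem 2

For a distribution on $[n]^L$ with marginals $s_1,\dots,s_L\in\Delta_n$, define its *spread* as $\frac1L\sum_l(1-\|s_l\|_2^2)$. The spread is concave in the distribution.

**Lemma 4 (Hiding a fair predictor).** *Let $n\ge2$, and fix the groups and their label distributions. Suppose each $\sigma\in[n]^L$ is assigned a tuple of profiles with violation at most $\tau$. Suppose also that averaging these tuples over any distribution of spread at least $1/8$ gives violation above $\tau+\varepsilon$. Then finding a $(\tau,\varepsilon)$-solution with probability $1/2$ takes at least $n^{L/8}/2-1$ calls.*

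*Proof.* A Hamming ball of radius $L/4$ has at most $2^{0.82L}(n-1)^{L/4}\le n^{7L/8}$ points. So there is a code $\Gamma\subseteq[n]^L$ of size at least $n^{L/8}$ and minimum distance at least $L/4$.

Let the input consist of the group, the label, a fair coin, and the cell of a uniform point in a finite partition of $[0,1]$. Choose the partition so that, for every $\sigma$, some deterministic rule that ignores the coin has the profiles of $\sigma$. Let $h_{\sigma\sigma'}$ use the rule for $\sigma$ on heads and the rule for $\sigma'$ on tails. Put
$$H_0=\{h_{\sigma\sigma'}:\sigma,\sigma'\in\Gamma,\ \sigma\ne\sigma'\},\qquad H_\sigma=H_0\cup\{h_{\sigma\sigma}\}\quad(\sigma\in\Gamma).$$
The uniform distribution on two codewords has spread at least $1/8$. By concavity, all members of $\mathrm{conv}(H_0)$ have violation above $\tau+\varepsilon$. In contrast, $h_{\sigma\sigma}$ has violation at most $\tau$.

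Every affine $g$ satisfies
$$g(h_{\sigma\sigma})+g(h_{\sigma'\sigma'})=g(h_{\sigma\sigma'})+g(h_{\sigma'\sigma}).$$
So at most one $\sigma\in\Gamma$ has $g(h_{\sigma\sigma})<\min_{H_0}g$. We say that $g$ *exposes* this $\sigma$. Let the oracle for $H_\sigma$ answer like a fixed oracle for $H_0$, unless the query exposes $\sigma$.

Fix the randomness of an algorithm with $T$ calls, and run it against $H_0$. The run is the same against $H_\sigma$ for all but $T$ codewords. If its output is a solution for $H_\sigma$, it lies in $\mathrm{conv}(H_\sigma)\setminus\mathrm{conv}(H_0)$. An affine function that is smaller at the output than anywhere on $\mathrm{conv}(H_0)$ must then expose $\sigma$. So this output is a solution for at most one $\sigma$. For uniformly random $\sigma$, the success probability is at most $(T+1)/|\Gamma|$. $\square$

**Lemma 5 (Local model).** *Let $d\ge2$, and let $u_0,v_0$ be interior points of $Z$ with $\varphi(u_0,v_0)=\tau>0$. For all sufficiently small $\rho>0$ there are smooth maps $u,v$ from $\{(w,\zeta)\in\mathbb R^{d-1}\times\mathbb R:\|w\|_2\le\rho,\ |\zeta|\le\rho^2\}$ to $Z$, with $u(0,0)=u_0$ and $v(0,0)=v_0$, such that*
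$$\varphi(u(w,\zeta),v(w',\zeta'))=\tau+\theta\cdot(\zeta+\zeta'-\|w-w'\|_2^2).\tag{2}$$
*Here $\theta\in[1/2,2]$ depends on the arguments. All values of $\varphi$ on pairs of the forms $(u,u)$, $(v,v)$ and $(v,u)$ are at most $\tau/2$.*

*Proof.* Identify $z\in\mathbb R^d$ with $(1,z)\in\mathbb R^{d+1}$, and let $\mu$ be the first coordinate. Extend $\varphi$ to a skew bilinear form $\Phi$. By the choice of reduced coordinates, $\ker\Phi\cap\ker\mu=\{0\}$.

The form $\Psi(X,Y)=\Phi(X,Y)-\tau\mu(X)\mu(Y)$ is non-degenerate. Indeed, $\Psi(X,\cdot)=0$ implies $0=\Psi(X,X)=-\tau\mu(X)^2$, and hence $X\in\ker\Phi\cap\ker\mu$.

Extend $X_0=u_0$ to a basis $X_0,\dots,X_{d-1}$ of $\ker\Psi(\cdot,v_0)$, and choose $X_d$ with $\Psi(X_d,v_0)=1$. Let $Y_0,\dots,Y_d$ be the dual basis with respect to $\Psi$. Then $Y_d=v_0$. Put
$$X=X_0+2\sum_{i=1}^{d-1}w_iX_i+(\zeta-\|w\|_2^2)X_d,\qquad Y=Y_d+\sum_{i=1}^{d-1}w'_iY_i+(\zeta'-\|w'\|_2^2)Y_0.$$
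We have $\Psi(X,Y)=\zeta+\zeta'-\|w-w'\|_2^2$. Take $u=X/\mu(X)$, $v=Y/\mu(Y)$ and $\theta=1/(\mu(X)\mu(Y))$. The remaining claims follow by continuity. $\square$

**Fixed $\tau$.** For $0<\tau<\max\varphi$, suitable points $u_0,v_0$ exist by continuity. Let $h\le\rho/2$. In the ball of radius $\rho/2$, the grid $h\mathbb Z^{d-1}$ contains $L=\Theta(h^{-(d-1)})$ disjoint pairs $w_l^1,w_l^2$ of points at distance $h$. For $j\in\{1,2\}$ put
$$u_l^j=u(w_l^j,h^2/2),\qquad v_l^j=v(w_l^{3-j},h^2/2).$$
By (2),
$$\varphi(u_l^j,v_l^j)=\tau,\qquad\varphi(u_l^j,v_l^{3-j})\ge\tau+h^2/2,\qquad\varphi(u_l^j,v_{l'}^{j'})\le\tau\quad(l\ne l').\tag{3}$$
Create groups $A_l$ and $B_l$ for $l\in[L]$. For $\sigma\in[2]^L$, give them profiles with reduced coordinates $u_l^{\sigma_l}$ and $v_l^{\sigma_l}$. The violation is $\tau$.

After averaging, the value of $\varphi$ on $(A_l,B_l)$ is at least $\tau+\frac{h^2}{2}(1-\|s_l\|_2^2)$. Spread at least $1/8$ thus forces violation at least $\tau+h^2/16$. Lemma 4 with $h=5\sqrt\varepsilon$ gives the claim.

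**Small $\tau$.** We construct a non-empty open $O\subseteq Z$ and affine maps $\Lambda_t:O\to Z$, for $t\in(0,1]$, with
$$\varphi(\Lambda_tu,\Lambda_tv)=t\,\varphi(u,v).$$
Fix an interior point $p$ of $Z$. We claim that $\mathbb R^{d+1}=E\oplus F$, where $\Phi$ vanishes on $E\times E$ and on $F\times F$, $p\in E$, and $F\subseteq\ker\mu$.

- If $\Phi$ is non-degenerate, write $\mu=\Phi(\cdot,\xi)$. Extend $(p,\xi)$ to a symplectic basis, and let its two halves span $E\ni p$ and $F\ni\xi$.
- Otherwise $\ker\Phi$ is spanned by some $\xi$ with $\mu(\xi)=1$, and $\Phi$ is non-degenerate on $\ker\mu$. Take a symplectic basis of $\ker\mu$ whose first half spans a space containing $p-\xi$. Let this half and $\xi$ span $E$, and let the second half span $F$.

Let $\Pi$ be the projection onto $E$ along $F$. It preserves $\mu$ and fixes $p$. The map $\Lambda_t=tI+(1-t)\Pi$ fixes $E$ and scales $F$ by $t$, so it scales $\Phi$ by $t$. By convexity it maps $O=\{z\in\mathrm{int}\,Z:\Pi z\in\mathrm{int}\,Z\}$ into $Z$.

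Choose $u_0,v_0\in O$ with $\tau_0:=\varphi(u_0,v_0)>0$. Carry out the construction above inside $O$, at level $\tau_0$ and with accuracy $\varepsilon\tau_0/\tau$. Then apply $\Lambda_{\tau/\tau_0}$. The hypotheses of Lemma 4 now hold for $(\tau,\varepsilon)$ with $L=\Theta((\tau/\varepsilon)^{(d-1)/2})$. $\square$

### A.5 Proof of Theorem 3

Let $M_a(f)\in\Delta_{k^2}$ be the joint law of $(y,f(x))$ in group $a$, and let $\pi_a$ be its first marginal. Let $T_{ij}=\mathbb 1\{i>j\}$, and let $J$ be the all-ones $k\times k$ matrix. For two joint laws $M,M'$ put
$$N=M^\top(T\otimes T)M',\qquad D=M^\top(T\otimes J)M'.$$
Define $N'$ and $D'$ by exchanging $M$ and $M'$. In this section,
$$\varphi(M,M')=N/D-N'/D',$$
so the violation is $\max_{a,b}\varphi(M_a,M_b)$. A *fiber* is a set of joint laws with a fixed first marginal. The function $\varphi$ is antisymmetric, and it is bi-affine on every pair of fibers. On the set $\mathcal M$ of laws whose first marginal is at least $\beta$ everywhere, we have $D,D'\ge\beta^2$.

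**Part 1.** Use the statistic $z_a(f)=M_a(f)\otimes\pi_a$. It is affine in $f$ and lies in a simplex of dimension $k^3-1$. For $\sigma=\mathrm{viol}(f)$, the function
$$\psi=ND'-N'D-\sigma DD'=DD'(\varphi-\sigma)$$
is bilinear in $(z_a,z_b)$, with bounded coefficients. It lies in $[-2\tau,0]$ on all pairs $(z_a(f),z_b(f))$. Appendix A.3 uses only these properties of $\psi$. Run it with accuracy $\beta^4\varepsilon$.

**Part 2.** Describe $M\in\mathcal M$ by its first marginal $\pi$ and the vector $\xi\ge0$ of the $k(k-1)$ conditional probabilities of predictions $i\ge2$. At $\xi=0$ the prediction is always $1$, so $N=0$. Hence
$$\varphi(M,M')=\langle\ell(\pi,M'),\xi\rangle-\ell_0(\pi,M'),$$
with smooth $\ell$ and $\ell_0\in[0,1]$. For a finite non-empty $S\subseteq\mathcal M$ define
$$g_S(M)=\max_{M'\in S}\frac{\langle\ell(\pi,M'),\xi\rangle}{\tau+\ell_0(\pi,M')},\qquad E_S(M)=\max_{M'\in S}\big(\varphi(M,M')-\tau\big)_+.$$
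Then
$$\tau\,(g_S-1)_+\le E_S\le2\,(g_S-1)_+.\tag{4}$$

The function $g_S$ is positively homogeneous in $\xi$. It is therefore determined by its restriction to the polytope of pairs $(\pi,\xi)$ with $\|\xi\|_1=1$, which has dimension at most $k^2-2$. There it is a maximum of functions with uniformly bounded $C^2$ norm. Adding a fixed quadratic makes it convex, bounded and Lipschitz. In dimension $p$, such functions have sup-norm $\eta$-nets of size $\exp(O(\eta^{-p/2}))$ (Bronshtein, 1976).

Fix an $\eta$-net $\mathcal N\subseteq\mathcal M$ of size $\mathrm{poly}(1/\eta)$. Rounding $S$ to $\mathcal N$ changes $g_S$ by $O(\eta)$. So there is a family $\mathcal S$ of $\exp(O(\eta^{-(k^2-2)/2}))$ subsets of $\mathcal N$ whose functions $g_S$ approximate all the others within $O(\eta)$ on $\mathcal M$.

For $S\in\mathcal S$, put $S^\circ=\{M\in\mathcal N:E_S(M)\le c_2\eta\}$. For each $S\in\mathcal S$ and each cost bound on the $\eta$-grid, apply Lemma 3 to the cost bound and the following linear constraints on a predictor $f'$, for all groups $a$:
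$$\varphi(M_a(f'),M')\le\tau+c_1\eta\quad(M'\in S),\qquad\varphi(M,M_a(f'))\le\tau+c_3\eta\quad(M\in S^\circ).$$
We choose $c_1,c_2,c_3$ in this order. Let $f$ attain $R_H(\tau)$, put $U=\{M_a(f)\}$, and take $S\in\mathcal S$ with $|g_S-g_U|=O(\eta)$.

- Since $E_U(M_a(f))=0$, (4) gives $E_S(M_a(f))=O(\eta)$. So $f$ satisfies the first set of constraints if $c_1$ is large enough.
- Suppose $\hat f$ satisfies the first set up to $\eta$. If $c_2$ is large enough, the point of $\mathcal N$ nearest to $M_a(\hat f)$ lies in $S^\circ$.
- For $M\in S^\circ$, (4) gives $E_U(M)=O(\eta)$. So $f$ satisfies the second set if $c_3$ is large enough.

With the cost bound obtained by rounding $\mathrm{Cost}(f)$ up, the output $\hat f$ thus satisfies all constraints up to $\eta$. The second item and the second set of constraints give $\mathrm{viol}(\hat f)\le\tau+O(\eta)$. Take $\eta=\Theta(\varepsilon)$.

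**Part 3.** Write $\partial$ and $\partial'$ for derivatives in $M$ and $M'$. Call a pair of interior points *regular* if the bordered matrix
$$\begin{pmatrix}0&(\partial'\varphi)^\top\\ \partial\varphi&\partial\partial'\varphi\end{pmatrix}$$
is invertible in two versions: with derivatives along the fibers, and with derivatives along the whole simplex.

*Step 1: regular pairs are open and dense.* Both determinants are rational functions of the pair, so it suffices to show that neither vanishes identically. For the fiber version, take equal first marginals and $\varphi>0$. The matrix then represents the form $\Psi$ from the proof of Lemma 5, which is non-degenerate. Here Lemma 1 ensures that the reduced coordinates parametrize the whole fiber.

For the second version, extend $\varphi$ by its formula, which is invariant under scaling $M$ or $M'$. Let $\kappa$ and $\kappa'$ be the values of $N/D$ and $N'/D'$ at a base point, and put
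$$G=D\cdot(\varphi-\kappa+\kappa')=(N-\kappa D)-\frac D{D'}(N'-\kappa'D').$$
Let $\mathbf H=\partial\partial'G$ at the base point. This is a $k^2\times k^2$ matrix. The function $G$ is homogeneous of degree one in each argument and vanishes at the base point. Write $\mathbf H$ in bases consisting of $M$ or $M'$ followed by directions along the simplex. By Euler's identity, adding multiples of the first row and column to the others turns it into $D$ times the bordered matrix. Since $\det\mathbf H$ is rational and scale-invariant in the base point, it suffices to find one *complex* base point where it is non-zero.

As $k\ge3$, there is an $\omega\ne1$ with $\omega^{k-1}=1$. Put $\pi_y=\omega^{-y}$, $\pi'_y=\omega^y$ and $\chi=-1/\omega$. Summing geometric series gives
$$(T-\chi T^\top)\pi'=0,\qquad\pi^\top(T-\chi T^\top)=0,\qquad\pi^\top T\pi'=\frac{k-1}{\omega-1}\ne0.$$
Take $M=\pi\otimes p$ and $M'=\pi'\otimes e_2$ with $p\in\Delta_k$. At this point $D/D'=\chi$, and both gradients of $D/D'$ vanish. Therefore
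$$\mathbf H=T\otimes(T-\kappa J)-\chi\,T^\top\otimes(T^\top-\kappa'J).$$
Here $(\kappa,\kappa')=(\sum_{i>2}p_i,\ p_1)$ ranges over a set with non-empty interior in $\mathbb R^2$.

Triangularize the first factors $T$ and $-\chi T^\top$ simultaneously by the generalized Schur decomposition. No pair $(\alpha,\alpha')$ of corresponding diagonal entries is $(0,0)$, because $T+T^\top=J-I$ is invertible. Up to a non-zero constant, $\det\mathbf H$ is the product over these pairs of
$$\det(\alpha T+\alpha'T^\top-sJ),\qquad s=\alpha\kappa+\alpha'\kappa'.$$
As a polynomial in $s$, this factor equals $(-\alpha)^k$ at $s=\alpha$ and $(-\alpha')^k$ at $s=\alpha'$. So every factor is a non-zero polynomial in $(\kappa,\kappa')$, and $\det\mathbf H\ne0$ for some $p$.

On interior pairs $\varphi$ takes all values in $(-1,1)$, and its gradient is non-zero at regular pairs. Its values at regular pairs thus form an open dense set. Let $\tau>0$ be such a value, attained at $(M_0,M_0')$. Choose $\beta$ so that $\mathcal M$ contains neighbourhoods of both points.

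*Step 2: a local model.* Let $b_1,\dots,b_{k^2-2}$ be a basis of the directions along the simplex that lie in $\ker\partial'\varphi$. Let $b_0$ be a direction with $\partial'\varphi\cdot b_0=1$. Put
$$v(w)=M_0'+\sum_{i\ge1}w_ib_i-c_4\|w\|_2^2\,b_0.$$
For large $c_4$, the function $w\mapsto\varphi(M,v(w))$ is strongly concave near $0$, uniformly for $M$ near $M_0$.

Consider the $k^2-1$ equations $\varphi(M,v(w))=\tau$ and $\nabla_w\varphi(M,v(w))=0$. They hold at $(M_0,0)$, and their Jacobian in $M$ is invertible by regularity. The implicit function theorem gives a smooth solution $M=u(w)$. By strong concavity, for some $c_5>0$ and all small $w,w'$,
$$\varphi(u(w),v(w'))\le\tau-c_5\|w-w'\|_2^2,\qquad\varphi(u(w),v(w))=\tau.$$

*Step 3: binary choices.* By the fiber version of regularity, at each pair $(u(w),v(w))$ there are uniformly bounded fiber directions $\xi,\xi',\bar\xi$ with
$$\partial\varphi\cdot\xi=\partial'\varphi\cdot\xi'=0,\qquad\xi^\top(\partial\partial'\varphi)\xi'=-1,\qquad\partial\varphi\cdot\bar\xi=1,\qquad\bar\xi^\top(\partial\partial'\varphi)\xi'=0.$$
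The last condition is met by adding a multiple of $\xi$ to $\bar\xi$. For $s\in[-1,1]$ put
$$u_w^s=u(w)+sh\xi+h^2\bar\xi,\qquad v_w^s=v(w)+sh\xi'.$$
Bi-affinity on fibers gives $\varphi(u_w^s,v_w^s)=\tau+h^2(1-s^2)$.

Let $\|w-w'\|_2=R$. The first derivatives along $\xi$ and $\xi'$ at $(u(w),v(w'))$ are $O(R)$, since they vanish for $w=w'$. Hence
$$\varphi(u_w^s,v_{w'}^{s'})\le\tau-c_5R^2+O(hR+h^2).$$
This is at most $\tau$ once $R\ge c_6h$, for a large constant $c_6$.

Choose $L=\Theta(h^{-(k^2-2)})$ small points $w$ with this spacing. Give each of them two groups, with joint laws $(u_w^s,v_w^s)$ for a choice of $s\in\{-1,1\}$. The label distributions do not depend on $s$. Pairs of the forms $(u,u)$, $(v,v)$ and $(v,u)$ have value below $\tau$ by continuity. Every choice of signs therefore has violation $\tau$. A distribution of spread at least $1/8$ has a coordinate whose mean $s$ satisfies $1-s^2\ge1/4$. Lemma 4 applies with $h=3\sqrt\varepsilon$. $\square$

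### A.6 Proof of Theorem 4

We use the following form of the PCP theorem (Dinur, 2007, with Papadimitriou and Yannakakis, 1991). There are constants $\alpha>0$ and $d_0$ such that a 3-CNF formula with $n$ clauses can be converted in polynomial time into one with $L\le n\,\mathrm{polylog}\,n$ variables, each occurring in between $1$ and $d_0$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment falsifies at least an $\alpha$ fraction of the new clauses. Under ETH, the original problem cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Profiles.** Identify $Z$ with $\Delta_k$, and apply Lemma 5 with rational data. For small $\rho$, all coordinates of all resulting profiles are at least a constant $c_0>0$. Choose a small rational $h=\Theta(L^{-1/(k-2)})$ and profiles $u_l^j,v_l^j$, $l\in[L]$, as in (3). Define four *control profiles*
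$$p=u(\rho e_1,0),\quad q=v(\rho e_1,0),\quad p'=u(-\rho e_1,0),\quad q'=v(-\rho e_1,0).$$
Then $\varphi(p,q)=\varphi(p',q')=\tau$. By Lemma 5, every other ordered pair that involves a control profile has value at most $\tau-s_0$, where $s_0=\min(\tau/2,\rho^2/16)$.

**Inputs.** There are $k$ *anchors*, and anchor $j$ has label $j$. For $l\in[L]$ and $j\in[k-1]$ there are two *switches* $x_{l,j}^+$ and $x_{l,j}^-$ of level $j$. Their label is uniform on $\{j,j+1\}$ in every group. The optimal predictions are $j$ on anchor $j$, and $j$ or $j+1$ on a switch of level $j$.

Given $f$, let $\mathrm{err}(x)$ be the probability of a non-optimal prediction on $x$. For a switch of level $j$, let $t(x)$ be the probability of predicting $j+1$, and put $\Delta_x=e_{j+1}-e_j$. We have
$$\mathrm{Cost}(f)-\mathrm{Cost}^*\ge\frac1{k-1}\sum_x\mathbb P[x]\,\mathrm{err}(x).\tag{5}$$

We specify each group by a *nominal profile*
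$$p_0+\sum_xc_x\,t(x)\,\Delta_x,$$
where $p_0\in\Delta_k$ has all coordinates at least $c_0/2$, $c_x\ge0$, and $\sum_xc_x\le c_0/4$. The group puts mass $c_x$ on switch $x$. On anchor $j$ it puts the mass $p_0(j)$ minus its mass on switches of level $j$, which leaves at least $c_0/4$. Its true profile differs from the nominal one by at most $2\sum_x\mathbb P[x\mid a]\,\mathrm{err}(x)$ in $\ell_1$.

**Groups.** There are three kinds.

- *Reference groups.* These three groups have the constant nominal profiles $p$, $q$ and $p'$.
- *Variable groups.* Write $u_l^2-u_l^1=\sum_jb_j(e_{j+1}-e_j)$, where $b_j=O(h)$. Group $A_l$ has nominal profile $u_l^1+\sum_jb_jt_j(e_{j+1}-e_j)$. Here $t_j=t(x_{l,j}^+)$ if $b_j\ge0$, and $t_j=1-t(x_{l,j}^-)$ otherwise. Group $B_l$ is defined in the same way from $v_l^1$ and $v_l^2$.
- *Checks.* For a non-empty set $S$ of at most three switches, the upper and lower checks have the nominal profiles
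$$p+\kappa\sum_{x\in S}\Big(t(x)-\frac1{|S|}\Big)\frac{\Delta_x}{\varphi(\Delta_x,q)},\qquad q'+\kappa\sum_{x\in S}\Big(t(x)-\frac1{|S|}\Big)\frac{\Delta_x}{\varphi(\Delta_x,p')}.$$

The denominators lie in $[2c_0,1]$, since $\varphi(e_{j+1}-e_j,q)=q_j+q_{j+1}$. Choose the constant $\kappa>0$ so small that the checks are valid nominal profiles and stay within $s_0/2$ of $p$ and $q'$ in $\ell_1$. The variable groups are valid for small $h$. With $t(S)=\sum_{x\in S}t(x)$, the nominal profiles satisfy
$$\varphi(\text{upper check},q)=\tau+\kappa(t(S)-1),\qquad\varphi(p',\text{lower check})=\tau-\kappa(t(S)-1).\tag{6}$$

Include both checks for every set $\{x_{l,j}^+,x_{l,j'}^-\}$. For each clause, include the lower check for the level-1 switches of its literals. Give all $O(L)$ groups equal probability. Every anchor then has probability $\Omega(1)$, and every switch has probability $\Omega(1/L)$. Put $\varepsilon=ch^2$ for a small constant $c$.

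**Satisfiable formulas.** Let $t(x_{l,j}^+)=1-t(x_{l,j}^-)$ be the value of variable $l$ in a satisfying assignment, and let $\mathrm{err}\equiv0$. This predictor is deterministic and has cost $\mathrm{Cost}^*$. Pairs of variable groups have value at most $\tau$ by (3) and Lemma 5. So do the pairs in (6), and the pair $(p,q)$ has value $\tau$. All remaining pairs are covered by the slack $s_0$. We are in case 1.

**Unsatisfiable formulas.** Suppose $f$ has violation at most $\tau+\varepsilon$ and cost at most $\mathrm{Cost}^*+\varepsilon$. The constants in this paragraph do not depend on $c$. By (5), every anchor has error $O(\varepsilon)$, and the average error of a switch is $O(\varepsilon)$. By Markov's inequality, all but $\alpha L/(6d_0)$ variables have error $O(\varepsilon)$ on all their switches. Call these variables *good*.

Let $l$ be good, and put $s_l=t(x_{l,1}^+)$. By (6), all values $t(x_{l,j}^+)$ and $1-t(x_{l,j}^-)$ are within $O(\varepsilon)$ of $s_l$. So the profiles of $A_l$ and $B_l$ are within $O(\varepsilon)$ of $(1-s_l)u_l^1+s_lu_l^2$ and $(1-s_l)v_l^1+s_lv_l^2$. Now (3) gives
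$$h^2s_l(1-s_l)=O(\varepsilon).$$
For small $c$, it follows that $s_l$ is within $1/10$ of $0$ or $1$. Round it to obtain the value of variable $l$.

If all variables of a clause are good, (6) gives $t(S)\ge1-O(\varepsilon)$. One of its literals then has $t\ge1/4$ and is rounded to true. There are at least $L/3$ clauses, and at most $\alpha L/6$ of them contain a variable that is not good. So at most an $\alpha/2$ fraction of the clauses is falsified, which is a contradiction. We are in case 2.

**Conclusion.** The instance has polynomial size, and $\varepsilon^{-(k-2)/2}=\Theta(L)$. This gives NP-hardness and the ETH bound. Evaluating the cost of a $(\tau,\varepsilon)$-solution distinguishes the two cases.

For (1), note that the reference groups $p$ and $q$ use only anchors. By (5), a predictor with excess cost $E$ therefore has violation at least $\tau-c'E$, for a constant $c'\ge1$. Let $\lambda\le1/(2c')$. In case 1, a minimizer of (1) up to $\lambda\varepsilon$ satisfies
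$$E+\lambda\,\mathrm{viol}(f)\le\lambda\tau+\lambda\varepsilon.$$
This implies $\mathrm{viol}(f)\le\tau+\varepsilon$ and $E\le2\lambda\varepsilon\le\varepsilon$. In case 2 no such predictor exists. $\square$

### A.7 Proof of Theorem 5

**Upper bound.** Let $F_u$ be the distribution function of $u\in\Delta_k$. Then
$$\varphi(u,v)=\sum_jv_j\big(1-F_u(j)-F_u(j-1)\big).$$
So $\varphi$ is $2$-Lipschitz in each argument for the sup norm on distribution functions.

Let $L=\lceil8/\varepsilon\rceil$ and $\eta=1/L$. Guess the cost of an optimal predictor, rounded up to a multiple of $\eta$. Also guess its distribution function in each group, rounded to the nearest multiples of $\eta$. There are at most $(L+1)\binom{k+L}{L}^m$ guesses. For each of them, apply Lemma 3 to the cost bound and the constraints that every distribution function is within $\eta/2$ of its guess.

For the correct guess, the output has distribution functions within $2\eta$ of the optimal ones. Its violation is at most $\tau+8\eta$, and its cost is at most $R_H(\tau)+2\eta$. The total number of calls is $(2+k\varepsilon)^{O(m/\varepsilon)}$.

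**Lower bound.** Let $\varepsilon\le1/34$ and $L=\lfloor1/(17\varepsilon)\rfloor\ge2$. Put $n=\lfloor(k-2)/(2L)\rfloor$, so that $n\ge2+k\varepsilon$. Among the labels $2,\dots,k-1$, form $L$ consecutive blocks, each consisting of $n$ consecutive pairs of labels. A word $\sigma\in[n]^L$ selects one pair in each block. Let $\theta=\tau+1/(2L)\le1/2$, and define two profiles:

- Group $b$ puts mass $1/L$ on the upper label of each selected pair.
- Group $a$ puts mass $1/(2L)$ on the lower label of each selected pair, mass $1/4+\theta/2$ on label $k$, and mass $1/4-\theta/2$ on label $1$.

Average these profiles over a distribution with marginals $s_l$. Comparisons between different pairs cancel, and so
$$\varphi(q_a,q_b)=\theta-\frac1{2L^2}\sum_l\|s_l\|_2^2=\tau+\frac{\text{spread}}{2L}.$$
Each single word has violation $\tau$. Spread at least $1/8$ gives violation at least $\tau+1/(16L)>\tau+\varepsilon$. By Lemma 4, the number of calls is at least $n^{L/8}/2-1=(2+k\varepsilon)^{\Omega(1/\varepsilon)}$. $\square$
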